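# On the Order of Static Affine LPV Innovation Models under Colored Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identification methods for linear parameter-varying (LPV) systems commonly fit an innovation form with static, affine dependence on the scheduling signal. Under white scheduling, the best model of this type needs no more states than the plant. This paper treats colored scheduling. We consider stable plants with general noise and a constant output equation. The scheduling process is stationary, independent of the noise, persistently exciting, and subject to a moment bound. No orthogonality is assumed. We associate an operator algebra, in general noncommutative, with this process. First, we prove that the optimal model order is at most a fixed multiple of the plant order, for all plants, if and only if this algebra is finite dimensional. Second, additional states are never needed if and only if the process has a projected Markov property. Third, we obtain a dichotomy for affine dependence on a scalar Gaussian process with absolutely summable autocovariance and positive spectrum. Either the process is white, or the optimal model has infinite order for almost every stable plant with at least two states.

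## I. Introduction

A linear time-invariant system with state and output noise has an innovation form of the same order [1]. This is why subspace methods can read the system order from the rank of a Hankel matrix. For *linear parameter-varying* (LPV) systems, Cox and Tóth [2] showed that the Kalman gain depends rationally on the whole scheduling history. Identification schemes nevertheless fit a *static, affine* gain, e.g., [3]. An example in [2] removes a dynamic dependence by adding a state, and the authors conclude that such schemes can lose their ability to reveal the order. This raises the question of how many states the best static, affine model has.

To our knowledge, the available answers are sufficient conditions. For Markov switching, the optimal mode-dependent filter has the order of the plant [4]. Filters that use more of the switching history are studied in [5]. Petreczky and Vidal [6] construct innovation forms for *admissible* scheduling processes, a class defined by orthogonality relations that covers white noise and suitably encoded Markov chains. The LPV theory in [7], [8], [9] builds on this class. These results do not cover a signal as simple as low-pass filtered noise, and they do not say whether a restriction on the scheduling is necessary.

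In this paper, we give necessary and sufficient conditions for stable plants with a constant output equation, under the excitation and moment assumptions (A1) and (A2) below. We first describe the optimal static, affine predictor by an operator Riccati equation (Sec. II). We then prove that its order grows at most linearly with the plant order exactly when an algebra determined by the scheduling process is finite dimensional (Sec. III). The main difficulty is necessity, for which we use generic matrices and a theorem of Helton, Klep and Volčič [10]. Finally, we characterize the processes that never require an additional state. We also show that, for scalar Gaussian scheduling with absolutely summable autocovariance and positive spectrum, any color forces infinite order for almost every plant with at least two states (Sec. IV).

## II. Preliminaries

### Notation

A *word* is a finite string $u=i_1\cdots i_k$ over $\{1,\dots,d\}$, and $|u|=k$ is its length. Random variables carry the inner product $\langle f,g\rangle=\mathbb E[fg]$. Operators act entrywise on matrix-valued functions, and tensor factors equal to the identity are omitted.

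### A. The data-generating system

A *plant* is a system
$$
x_{t+1}=A(p_t)x_t+G(p_t)w_t,\qquad y_t=Cx_t+v_t, \tag{1}
$$
with $x_t,w_t\in\mathbb R^n$ and $y_t,v_t\in\mathbb R^{n_y}$. This is the noise part of the representation in [2], with a constant output equation as in [8]. The matrix functions are
$$
A(p)=\sum_{i=1}^dA_i\psi_i(p),\qquad G(p)=\sum_{i=1}^dG_i\psi_i(p),
$$
for fixed basis functions with $\psi_1=1$. The noise $(w_t,v_t)$ is i.i.d., zero-mean and Gaussian, with covariance
$$
\Sigma=\begin{bmatrix}Q&S\\S^\top&R\end{bmatrix}\succ0 .
$$
The scheduling process $(p_t)_{t\in\mathbb Z}$ is strictly stationary and independent of the noise.

For $u=i_1\cdots i_k$, put $\psi_u=\psi_{i_1}(p_0)\cdots\psi_{i_k}(p_{k-1})$. Let $\mathcal H_k$ be the span of these products, with $\mathcal H_0=\mathbb R$. We assume throughout:

- **(A1)** For each $k$, the $d^k$ products $\psi_u$ are square integrable and linearly independent in $L^2$.
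- **(A2)** There is a constant $c$ with $\mathbb E[\psi_i(p_{-1})^2f^2]\le c\,\mathbb E[f^2]$ for all $i$, $k$ and $f\in\mathcal H_k$.

Condition (A1) is persistency of excitation. Condition (A2) is automatic for bounded basis functions. It also holds for the Gaussian processes of Sec. IV-B.

A *series* is a sequence $f=(f_k)_{k\ge0}$ with $f_k\in\mathcal H_k$. We call $f_k$ its *level* $k$, and write $f[u]$ for the coefficient of $\psi_u$ in $f_{|u|}$. The square-summable series form a Hilbert space $\mathcal F$. Define
$$
a_i\psi_u=\psi_{iu},\qquad \partial_i\psi_{ju}=\delta_{ij}\psi_u,\qquad \partial_i\mathcal H_0=0 .
$$
Thus $a_i$ raises the level by one and $\partial_i$ lowers it. By (A2), $a_i$ is bounded on $\mathcal F$, and by stationarity $a_1$ is an isometry. We write $a_u=a_{i_1}\cdots a_{i_k}$ and $\partial_u=\partial_{i_k}\cdots\partial_{i_1}$. For orthonormal products, the $a_i$ are the Fock space shifts of bilinear system theory [11].

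Put $\mathbf A=\sum_ia_i\otimes A_i^\top$ and $\mathbf G=\sum_ia_i\otimes G_i^\top$. A plant is *stable* if $\mathbf A$ has spectral radius less than one. This includes all plants that are uniformly exponentially stable over the scheduling trajectories. We always use the stationary solution of (1), whose series expansion then converges in mean square. For fixed $n$ and $n_y$, the parameters $(A_i,G_i,C,\Sigma)$ of stable plants form an open set. This set is connected, since $A$ can be scaled to zero.

### B. The static, affine innovation form

Following [6], [8], let $\hat y_t$ be the orthogonal projection of $y_t$ onto the closed span of the entries of
$$
\psi_u(p_{t-k},\dots,p_{t-1})\,y_{t-k},\qquad |u|=k\ge1 .
$$
It is the limit, as the past window grows, of the population regression in predictor-based subspace identification. In general, it differs from the Kalman predictor of [2], whose coefficients may use the entire scheduling history.

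For $\mathbb R^{n_y}$-valued series $f$ supported on levels $k\ge1$, define a symmetric Gram operator $\Xi$. Define also a matrix-valued series $\gamma$ on these levels. They are given by
$$
\langle f,\Xi f\rangle=\mathbb E\Big|\sum_{k\ge1}f_k(p_{-k},\dots,p_{-1})^\top y_{-k}\Big|^2,
\qquad
\langle g,\gamma_k\rangle=\mathbb E[g\,y_0y_k^\top]\quad(g\in\mathcal H_k).
$$

**Lemma 1.** *For a stable plant, the following hold.*

*(i) The operator $\Xi$ is bounded and boundedly invertible, and $\gamma$ is square summable. Both depend real-analytically on the plant parameters. Moreover,*
$$
\hat y_t=\sum_{k\ge1}h_k(p_{t-k},\dots,p_{t-1})^\top y_{t-k},\qquad h=\Xi^{-1}\gamma . \tag{2}
$$

*(ii) Starting from $\mathbf P=0$, the iteration*
$$
\mathbf P\mapsto\mathbf A^*\mathbf P\mathbf A+\mathbf G^*Q\mathbf G-\mathbf N^*\Omega^{-1}\mathbf N, \tag{3}
$$
*where $\mathbf N=C\mathbf P\mathbf A+S^\top\mathbf G$ and $\Omega=C\mathbf PC^\top+R$, converges on every level. At its limit,*
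$$
h=\Omega^{-1}\mathbf N\lambda,\qquad \lambda=C^\top+\mathbf A\lambda-C^\top h, \tag{4}
$$
*where the constant term $C^\top$ lies on level zero.*

*Proof.* The proof is given in the Appendix. ∎

Now consider a static, affine innovation form
$$
z_{t+1}=\hat A(p_t)z_t+K(p_t)\xi_t,\qquad y_t=\hat Cz_t+\xi_t . \tag{5}
$$
With $F_i=\hat A_i-K_i\hat C$, its predictor is (2) when
$$
h[i_1\cdots i_k]=(\hat CF_{i_k}\cdots F_{i_2}K_{i_1})^\top\quad\text{for all nonempty words.} \tag{6}
$$
The *innovation order* of the plant is the least dimension of $z$ for which (6) can hold. It is infinite if there is no such dimension.

For a matrix-valued series $f$, let $\operatorname{rank}f$ be the dimension of the span of the rows of all $\partial_uf$ with $|u|\ge1$. This is the rank of the Hankel matrix $(f[uw])_{|u|\ge1,\,|w|\ge0}$. By the classical realization theorem [12], [13], valid over any field, it equals the least dimension of a representation of the form (6). Hence the innovation order is $\operatorname{rank}h$. Rank is subadditive, and rank bounds pass to submatrices and to coefficientwise limits.

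## III. Linear Growth of the Innovation Order

We measure the cost of static, affine dependence by
$$
\kappa=\sup\frac{\operatorname{rank}h}{n},
$$
where the supremum is over all stable plants of all sizes $n,n_y\ge1$. This number depends only on the law of $p$ and on the basis functions.

Let $f$ be a linear combination of the products $(\psi_u\psi_v)(p_{-j},\dots,p_{-1})$ with $|u|=|v|=j$. Define a symmetric, level-preserving operator $T_f$ by
$$
\langle g',T_fg\rangle=\mathbb E[fgg'],\qquad g,g'\in\mathcal H_k . \tag{7}
$$
Thus $T_f$ multiplies by a function of the past and projects back onto $\mathcal H_k$. For a single product, $T_f=a_u^*a_v$.

Let $\mathcal T_j$ be the space of these operators. Since $a_1^*a_1=I$, we have $I\in\mathcal T_j\subseteq\mathcal T_{j+1}$. The *scheduling algebra* $\mathfrak A$ is the real algebra generated by all $\mathcal T_j$. For i.i.d. scheduling, $T_f=\mathbb E[f]I$ and $\mathfrak A=\mathbb RI$.

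**Theorem 1.** *Under (A1) and (A2), $\kappa<\infty$ if and only if $\dim\mathfrak A<\infty$. In that case, every stable plant (1) has innovation order at most $n\dim\mathfrak A$.*

The proof occupies the rest of this section. For a level-preserving operator $X$, define the $d\times d$ operator matrices
$$
\varphi(X)=(\partial_iXa_j)_{i,j},\qquad \Gamma=(a_i^*a_j)_{i,j}.
$$
As $\sum_ia_i\partial_i=I$ on positive levels,
$$
\varphi(I)=I,\qquad\varphi(XY)=\varphi(X)\varphi(Y),\qquad (a_i^*Xa_j)_{i,j}=\Gamma\varphi(X). \tag{8}
$$
By (A1), $\Gamma$ is invertible on each level. We begin with sufficiency.

**Lemma 2.** *If $\dim\mathfrak A<\infty$, then $\operatorname{rank}h\le n\dim\mathfrak A$ for every stable plant.*

*Proof.* A square matrix over $\mathfrak A$ that is invertible on every level is not a zero divisor. By finite dimensionality, its inverse therefore has entries in $\mathfrak A$.

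If $X=a_u^*a_v$ with $|u|=|v|$, then $a_i^*Xa_j\in\mathfrak A$, so $\varphi(X)$ has entries in $\mathfrak A$ by (8). Multiplicativity extends this to all $X\in\mathfrak A$. Using (8) again, $\mathfrak A$ is closed under $X\mapsto a_i^*Xa_j$. Hence all iterates of (3), and their limit, have entries in $\mathfrak A$.

Consequently, (4) has the form
$$
h=\sum_jX_ja_j\lambda,\qquad\lambda=C^\top+\sum_jY_ja_j\lambda, \tag{9}
$$
with matrices $X_j,Y_j$ over $\mathfrak A$. The rows of $Z\lambda$, for $Z\in\mathfrak A$, span a space of dimension at most $n\dim\mathfrak A$. The identities
$$
\partial_ih=\sum_j\varphi_{ij}(X_j)\lambda,\qquad
\partial_i(Z\lambda)=\sum_j\varphi_{ij}(ZY_j)\lambda
$$
show that this space contains the rows of every $\partial_uh$ with $|u|\ge1$. ∎

For necessity, we first construct plants that expose the operators in $\mathcal T_j$. Given a square affine matrix function $A$, define the series
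$$
\lambda^A_0=I,\qquad\lambda^A_k=A(p_0)\cdots A(p_{k-1}).
$$

**Lemma 3.** *Let $\kappa<\infty$ and $j\ge1$. There is an integer $M$, independent of $m$, such that*
$$
\operatorname{rank}(U^{-1}\lambda^A)\le Mm \tag{10}
$$
*for every field $\mathbb K\supseteq\mathbb R$, all $A_i\in\mathbb K^{m\times m}$, and every $U\in\mathcal T_j\otimes\mathbb K^{m\times m}$ that is invertible on each level.*

*Proof.* By polarization, there are $g_1,\dots,g_s\in\mathcal H_j$ such that the operators $T_{g_l^2}$ span $\mathcal T_j$. Here $g_l$ is evaluated at $p_{-j},\dots,p_{-1}$. For small real $r\times r$ matrices $A_i$ and arbitrary real $r\times r$ matrices $N_l$, consider
$$
\begin{aligned}
x'_{t+1}&=A(p_t)^\top(x'_t+w'_t),\\
y_t&=\delta x'_t+\sum_{l=1}^sg_l(p_{t-j},\dots,p_{t-1})N_lw^l_{t-j}+v_t .
\end{aligned} \tag{11}
$$
The noises $w'$ and $w^l$ have identity covariance, and $v$ has covariance $R\succ0$. The only cross-covariance is $\mathbb E[v_tw_t'^\top]=bI$, with $b\ne0$ small.

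The sum in (11) is generated by the nilpotent system whose states are
$$
\psi_u(p_{t-|u|},\dots,p_{t-1})N_lw^l_{t-|u|},\qquad1\le|u|\le j .
$$
After adding unused noise channels, (11) is therefore a stable plant with $n=c_jr$, where $c_j=1+s(d+\dots+d^j)$.

At $\delta=0$, the output is white given $p$. Hence, as $\delta\to0$,
$$
\Xi\to W:=R+\sum_lT_{g_l^2}\otimes N_lN_l^\top,\qquad
\gamma=\delta b\,\lambda^A+O(\delta^2)
$$
on positive levels. By Lemma 1, $h/(\delta b)\to W^{-1}\lambda^A$ on these levels. Thus
$$
\operatorname{rank}(W^{-1}\lambda^A)\le\kappa c_jr . \tag{12}
$$

The pairs $(W,A)$ obtained in this way include a nonempty open set, with $W$ ranging in $\mathcal T_j\otimes\operatorname{Sym}_r(\mathbb R)$. Each Hankel minor of $W^{-1}\lambda^A$ is a rational function of $(W,A)$. Its denominator can be taken to be a product of determinants of $W$ on finitely many levels. The minors that vanish by (12) therefore vanish identically. So (12) holds over $\mathbb K$ for all $A$ and all symmetric $W$ that are invertible on each level.

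Finally, take $r=2m$, replace $A$ by $A\oplus A$, and set
$$
W=\begin{bmatrix}0&U^\top\\U&0\end{bmatrix}.
$$
Because the operators in $\mathcal T_j$ are symmetric, $U^\top$ again lies in $\mathcal T_j\otimes\mathbb K^{m\times m}$. The series $U^{-1}\lambda^A$ is a block of the resulting series, so $M=\lceil2\kappa c_j\rceil$ suffices. ∎

Let $\mathfrak A_k$ be the restriction of $\mathfrak A$ to levels $0,\dots,k$. The next lemma provides generators that do not depend on $k$.

**Lemma 4.** *If $\kappa<\infty$, there is an $N$ such that $\mathcal T_{N+1}$ generates $\mathfrak A_k$ for every $k$.*

*Proof.* Fix $X\in\mathcal T_1$. Applying Lemma 3 to $\left[\begin{smallmatrix}I&-X\\0&I\end{smallmatrix}\right]$ and $A\oplus A$ gives
$$
\operatorname{rank}(X\lambda^A)\le2Mm\quad\text{for all }m\times m\text{ matrices }A_i . \tag{13}
$$

Draw functions $\alpha_t\in\operatorname{span}\{\psi_i\}$, $t\in\mathbb Z$, with independent standard Gaussian coefficients. Put
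$$
\alpha_{[s,t)}=\alpha_s(p_0)\cdots\alpha_{t-1}(p_{t-s-1})\in\mathcal H_{t-s},
$$
and write $a(g)=\sum_ug[u]a_u$. Consider the operator spaces
$$
\mathcal X_j=\operatorname{span}\{\partial_uXa(\alpha_{[-|u|,0)}):1\le|u|\le j\}.
$$
A nonzero polynomial in the coefficients of $\alpha$ is almost surely nonzero. Therefore $\dim\mathcal X_j$ has an almost sure value $e_j$. We claim that $e_j$ is bounded.

Suppose not, and fix an integer $r>2M$. In the infinite-dimensional space $\bigcup_j\mathcal X_j$, the operators vanishing on any finite set of levels form a nonzero subspace. So some $\mathcal X_j$ contains operators $Z_1,\dots,Z_r$ whose lowest nonzero levels satisfy $k_1<\dots<k_r$. Products span each level, so we can choose $\alpha_0,\alpha_1,\dots$ with $Z_l\alpha_{[0,k_l)}\ne0$ for every $l$. By triangularity, the vectors
$$
\big(\partial_uX\alpha_{[c-|u|,c+k)}\big)_{k=0}^{k_r},\qquad1\le|u|\le j, \tag{14}
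$$
span a space of dimension at least $r$ when $c=0$. This is the nonvanishing of a polynomial minor. It therefore holds almost surely for all $c\in\mathbb Z$.

Let $A(p)$ be the $m\times m$ matrix with superdiagonal $\alpha_1(p),\dots,\alpha_{m-1}(p)$ and zeros elsewhere. In row $c-|u|$ of $\partial_uX\lambda^A$, column $t\ge c$ contains $\partial_uX\alpha_{[c-|u|,t)}$ on level $t-c$. All other components of that row vanish. Rows belonging to different $c$ thus have disjoint supports. By (14), each $c$ with $j<c\le m-k_r$ contributes at least $r$ dimensions. Hence
$$
r(m-j-k_r)\le\operatorname{rank}(X\lambda^A),
$$
which contradicts (13) for large $m$. This proves the claim.

It follows that there is an $N$ such that, almost surely, $\mathcal X_j=\mathcal X_N$ for all $j\ge N$. The products $\alpha_{[-j,0)}$ from any set of probability one span $\mathcal H_j$. Therefore
$$
\partial_uXa_v\in\operatorname{span}\{\partial_{u'}Xa_{v'}:1\le|u'|=|v'|\le N\}
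\quad\text{whenever }|u|=|v|\ge1 . \tag{15}
$$
Choose one $N$ that works for all entries $X=\Gamma_{il}$.

For matrices indexed by words $u,v$ of length $j$, we have
$$
(a_{iu}^*a_{lv})_{u,v}=(a_u^*a_v)_{u,v}\,(\partial_u\Gamma_{il}a_v)_{u,v}. \tag{16}
$$
Restrict to levels at most $k$, and let $\mathfrak B$ be the algebra generated there by $\mathcal T_{N+1}$. The first factor on the right of (16) is invertible by (A1), and its inverse is a polynomial in it. Hence the second factor has entries in $\mathfrak B$ for $j\le N$. By (15), it has entries in $\mathfrak B$ for every $j$. Induction on $j$ in (16) now gives $\mathfrak A_k=\mathfrak B$. ∎

Finite generation alone does not bound the dimension. To obtain a bound, we count poles. Let $T_0=I,T_1,\dots,T_s$ be a basis of $\mathcal T_{N+1}$. Let $X_0,\dots,X_s$ and $A_1,\dots,A_d$ be *generic* $m\times m$ matrices, meaning that their entries are independent indeterminates. Over the field $\mathbb K=\mathbb C(X,A)$, put
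$$
L=\sum_{l=0}^sT_l\otimes X_l,\qquad\eta=(\theta-L)^{-1}\lambda^A .
$$
The coefficients of $\eta$ are matrices over $\mathbb K(\theta)$.

We use Amitsur's theorem that the algebra generated by generic matrices over a field of characteristic zero becomes a division ring after its nonzero central elements are inverted [14]. Gaussian elimination over this division ring shows that every block matrix with blocks in it has rank divisible by $m$. This argument also appears in [10] and [15].

**Lemma 5.** *If $\kappa<\infty$, there is a constant $B$, independent of $m$, such that all coefficients of $\eta$ together have at most $Bm$ distinct poles in an algebraic closure of $\mathbb K$.*

*Proof.* Let $\mathcal D$ be the above division ring, with base field $\mathbb C(\theta)$. On each level, $\theta-L$ is a nonsingular matrix over $\mathcal D$. Hence every coefficient $\eta[u]$ belongs to $\mathcal D$.

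Let $\mathcal W_j$ be the $\mathbb K(\theta)$-span of the rows of $\partial_u\eta$ with $0\le|u|\le j$, and let $\mathcal W=\bigcup_j\mathcal W_j$. With $M$ from Lemma 3 for $\mathcal T_{N+1}$, we have $\dim\mathcal W\le(M+1)m$. Each $\dim\mathcal W_j$ is a positive multiple of $m$. Also,
$$
\mathcal W_{j+1}=\mathcal W_0+\sum_i\partial_i\mathcal W_j ,
$$
so the chain is constant after its first repetition. Thus $\mathcal W=\mathcal W_M$.

Similarly, let $\mathcal N_j\subseteq\mathcal W$ consist of the series vanishing on levels at most $j$. Its codimension is a positive multiple of $m$, and
$$
\mathcal N_{j+1}=\{f\in\mathcal N_0:\partial_if\in\mathcal N_j\text{ for all }i\}.
$$
Since $\bigcap_j\mathcal N_j=0$, the same reasoning gives $\mathcal N_M=0$.

We can therefore select a basis $f$ of $\mathcal W$ among the rows of $\partial_u\eta$, $|u|\le M$, together with $\dim\mathcal W$ coordinates on levels at most $M$ that form an invertible matrix $H_0$. Let $H_i$ contain the same coordinates of $\partial_if$. Then
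$$
\partial_if=H_iH_0^{-1}f .
$$
The rows of $\eta$ are expressed in the basis $f$ in the same way. So every entry of every coefficient of $\eta$ is a polynomial in $1/\det H_0$ and in the entries of $\eta[u]$, $|u|\le2M+1$.

Put $e=\sum_{k\le2M+1}d^k$, and let $Z_0$ be the restriction of $L$ to levels at most $2M+1$. It has size $em$. Each $\eta[u]$ on these levels has the form $V(\theta-Z_0)^{-1}V'$, with $V,V'$ independent of $\theta$. Together, these coefficients have at most $em$ poles.

The matrix $H_0$ is a submatrix of a matrix with at most $e^2$ such blocks. Hence $H_0=V(\theta-Z)^{-1}V'$ for suitable $V,V'$, where $Z$ is a direct sum of at most $e^2$ copies of $Z_0$. By the Schur complement formula,
$$
\det(\theta-Z)\det H_0=\pm\det\begin{bmatrix}\theta-Z&V'\\V&0\end{bmatrix}.
$$
The right-hand side is a nonzero polynomial of degree at most $e^3m$. So $B=e+e^3$ suffices. ∎

The last ingredient is the following result [10, Thm. 3.4 and Rem. 3.9]. Consider finitely many tuples $(B_0,\dots,B_s)$ of complex square matrices. Suppose that each tuple generates a full matrix algebra and that no two tuples are simultaneously similar. Then, for all sufficiently large $m$, the polynomials $\det(I-\sum_lB_l\otimes X_l)$ are irreducible and pairwise distinct.

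*Proof of Theorem 1.* By Lemma 2, it remains to assume $\kappa<\infty$ and bound $\dim\mathfrak A$. Fix $k$. Since $\mathfrak A_k$ is generated by symmetric operators, its complexification is a direct sum of full matrix algebras. Let $\pi$ range over its inequivalent irreducible representations, of dimensions $n_\pi$.

By Lemma 4, the tuples $(\pi(T_l))_l$ satisfy the hypotheses of the result just quoted. As $T_0=I$, the corresponding determinants have degree exactly $mn_\pi$. Their homogenizations
$$
\det\Big(\theta-\sum_l\pi(T_l)\otimes X_l\Big)
$$
are therefore distinct and irreducible for large $m$. They are monic in $\theta$, so by Gauss's lemma they are irreducible over $\mathbb C(X)$. In characteristic zero, they are then separable and pairwise coprime. Thus $L$ has $m\sum_\pi n_\pi$ distinct eigenvalues on levels at most $k$.

For $m>k$, each such eigenvalue $\mu$ is a pole of $\eta$. To see this, take a left eigenvector $\ell$ on a level $k'\le k$, with entries algebraic over $\mathbb C(X)$. Then
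$$
\ell\,\eta_{k'}=\frac{\ell\,\lambda^A_{k'}}{\theta-\mu}.
$$
The columns of $\lambda^A_{k'}$ span $\mathcal H_{k'}\otimes\mathbb C^m$ as $A$ varies. Indeed, placing the factors of $\psi_u$ on the superdiagonal produces the column $\psi_u\otimes e_1$, and permuting coordinates produces the others. Since $\ell$ does not depend on $A$, the numerator is a nonzero polynomial in $A$.

Lemma 5 now gives $\sum_\pi n_\pi\le B$. Hence $\dim\mathfrak A_k=\sum_\pi n_\pi^2\le B^2$. This bound does not depend on $k$, so $\dim\mathfrak A\le B^2$. ∎

## IV. Consequences for the Choice of Scheduling

### A. Models without additional states

Say that $p$ has the *projected Markov property* if, for all $i,j$, there is a linear map $\tau_{ij}$ on $\mathcal H_1$ such that
$$
\Gamma_{ij}\big[g(p_0)f(p_1,\dots,p_k)\big]=(\tau_{ij}g)(p_0)\,f(p_1,\dots,p_k) \tag{17}
$$
for all $k\ge0$, $g\in\mathcal H_1$ and $f\in\mathcal H_k$. In words, multiplying by $\psi_i(p_{-1})\psi_j(p_{-1})$ and projecting changes only the nearest factor. Equivalently, each $\varphi(\Gamma_{ij})$ is a constant real matrix. If $p$ takes finitely many values and the $\psi_i$ span all functions of these values, (17) is the usual Markov property.

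**Theorem 2.** *Under (A1) and (A2), every stable plant (1) has innovation order at most $n$ if and only if $p$ has the projected Markov property. In that case, (6) holds with $\hat A=A$, $\hat C=C$ and a static, affine gain $K$.*

*Proof.* Assume (17). The level-preserving operators $X$ with constant $\varphi(X)$ form an algebra of dimension at most $d^2+1$. It contains every $\Gamma_{ij}$, and by (8) it is closed under $X\mapsto a_i^*Xa_j$. So it contains $\mathfrak A$. By (9), $h=\sum_ia_iK_i^\top\lambda$ with constant matrices $K_i$. Then (4) gives
$$
\lambda=C^\top+\sum_ia_i(A_i-K_iC)^\top\lambda,
$$
which proves (6).

Conversely, assume $\kappa\le1$. Fix a nonzero $g\in\mathcal H_1$, a vector $b\in\mathbb R^m$ and small $m\times m$ matrices $A_i$. Consider the plant with $m+1$ states
$$
x'_{t+1}=A(p_t)^\top(x'_t+w'_t),\qquad x''_{t+1}=g(p_t)w''_t,
$$
and outputs
$$
y'=\delta^2x'+v',\qquad y''=x''+v'',\qquad y'''=v''' .
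$$
Here $y''$ and $y'''$ are scalar. Each noise has identity covariance, and the only cross-covariances are
$$
\mathbb E[v'w'^\top]=\delta I,\qquad\mathbb E[v''w'^\top]=\delta b^\top,\qquad\mathbb E[v'''w'']=\delta .
$$

As $\delta\to0$, we have $\Xi\to\operatorname{diag}(I,I+T_{g^2},I)$. Divide the columns of $\gamma$ belonging to $y'$ by $\delta^3$, and the column belonging to $y''$ by $\delta$. Their limits are $(\lambda^A;\,b^\top\lambda^A;\,0)$ and $(0;\,0;\,g)$, where $g$ lies on level one. With $X=(I+T_{g^2})^{-1}$, Lemma 1 gives
$$
\operatorname{rank}\begin{bmatrix}\lambda^A&0\\Xb^\top\lambda^A&0\\0&g\end{bmatrix}\le m+1 .
$$
The last row contributes one dimension, independent of the others. If $A_1$ is invertible, then $\partial_1\lambda^A=A_1\lambda^A$ supplies the remaining $m$. Hence
$$
\partial_i(Xb^\top\lambda^A)=\sum_j\varphi_{ij}(X)\,b^\top A_j\lambda^A
$$
is a linear combination of the rows of $\lambda^A$. Level zero determines this combination. If $c_{ij}$ is the scalar by which $\varphi_{ij}(X)$ acts on level zero, then
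$$
\sum_j(\varphi_{ij}(X)-c_{ij})\,b^\top A_j\lambda^A=0 .
$$
On each level this is a polynomial identity, so it holds for all $A$.

Given a letter $j$ and a word $u$, take $m=|u|+2$ and $b=e_1$, and place the factors of $\psi_{ju}$ on the superdiagonal of $A$. The last column gives $(\varphi_{ij}(X)-c_{ij})\psi_u=0$. Thus $\varphi(X)$ is constant. By (8), so is $\varphi(T_{g^2})=\varphi(X)^{-1}-I$. Polarization in $g$ proves (17). ∎

The following examples show that colored, continuous-valued scheduling can give $\kappa\le1$, $1<\kappa<\infty$, or $\kappa=\infty$.

**Example 1.** Let $(\alpha_t,\beta_t)$ be i.i.d. bounded pairs with a joint density and nonzero correlation. Fix $r\ge1$, put $p_t=(\alpha_t,\beta_{t+r})$, and use the basis $1,p^{(1)},p^{(2)},p^{(1)}p^{(2)}$. Both standing assumptions hold.

The space $\mathcal H_k$ is the tensor product of the spaces $\operatorname{span}\{1,\alpha_t\}$, $0\le t<\min(k,r)$, and a space of functions of the pairs with index at least $r$. The past of $p$ involves only pairs with index less than $r$. So every $T_f$ acts only on the first factors, and in the same way for all $k\ge r$. Therefore $\dim\mathfrak A<\infty$.

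For $r=1$, property (17) holds, although $p$ is not white. For $r\ge2$, take $f=p^{(2)}_{-1}=\beta_{r-1}$. On level $r$, the function $T_f1$ is a nonconstant affine function of $\alpha_{r-1}$. Thus (17) fails and $1<\kappa<\infty$.

**Example 2.** Use the basis $1,p$, and let $p$ be either of two common stationary excitation signals:

- Filtered noise $p_{t+1}=\rho p_t+\varepsilon_t$, with $0<|\rho|<1$ and $\varepsilon_t$ i.i.d., bounded and nonconstant.
- A signal that keeps its value with probability $\rho\in(0,1)$ and is otherwise redrawn uniformly from an interval.

Both are bounded and have positive conditional variance given the past, so (A1) and (A2) hold. Both are Markov processes whose marginal law has infinite support. Their transition operator $\mathsf P$ maps each nonzero polynomial to a polynomial of the same degree. We show that $\kappa=\infty$.

Suppose that $\dim\mathfrak A<\infty$. Then the pairing $\mathbb E[fg]=\langle1,T_fg\rangle$, between the past functions $f$ in (7) and the functions $g\in\bigcup_k\mathcal H_k$, has finite rank. The conditional expectation of $p_0\cdots p_{k-1}$ given the past is a polynomial of degree $k$ in $p_{-1}$. Hence the space of polynomials
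$$
\mathcal I=\{q:\mathbb E[f\,q(p_{-1})]=0\text{ for all such }f\}
$$
has finite codimension, and so is nonzero.

Let $q\in\mathcal I$. Taking $f$ to be $1$ or $p_{-1}$ times a past function of $p_{-2},p_{-3},\dots$ shows that $\mathsf Pq$ and $\mathsf P(pq)$ lie in $\mathcal I$. Since $\mathsf P$ is injective and preserves degrees, $\mathsf P\mathcal I=\mathcal I$. Therefore $pq\in\mathcal I$, so $\mathcal I$ is an ideal. Then $q^2\in\mathcal I$, and $f=1$ gives $\mathbb E[q(p_{-1})^2]=0$. This forces $q=0$, a contradiction. By Theorem 1, $\kappa=\infty$.

### B. Gaussian scheduling

For Gaussian scheduling, the loss of finite order occurs for individual plants, and it is typical.

**Theorem 3.** *Let $p$ be a scalar stationary Gaussian process with autocovariance $r_j$. Assume that $\sum_j|r_j|<\infty$ and that $\Phi(\omega)=\sum_jr_je^{\mathrm ij\omega}>0$ for all $\omega$. Use the basis $\psi_1=1$, $\psi_2=p$. Then (A1) and (A2) hold, and:*

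1. *If $p$ is white, every stable plant (1) has innovation order at most $n$.*
2. *If $p$ is not white, then for every $n\ge2$ and $n_y\ge1$, Lebesgue-almost every stable plant (1) has infinite innovation order.*

*Proof.* Centering $p$ only changes the basis of $\mathcal H_1$, so assume $\mathbb Ep_t=0$. Positivity of $\Phi$ gives (A1).

On $\mathcal H_k$, define $D=\sum_{i<k}r_{i+1}\,\partial/\partial p_i$. The conditional variance of $p_i$ given the other samples in a finite window is at least $\min\Phi$. Each $f\in\mathcal H_k$ is affine in $p_i$, so
$$
\|\partial f/\partial p_i\|^2\le\|f\|^2/\min\Phi .
$$
Thus $D$ is bounded uniformly in $k$. Gaussian integration by parts gives
$$
\mathbb E[p_{-1}^2f^2]=r_0\|f\|^2+2\|Df\|^2+2\langle f,D^2f\rangle,
$$
which proves (A2). It also gives
$$
T:=T_{p_{-1}}=D+D^* . \tag{18}
$$
A white Gaussian process is i.i.d., so statement 1 follows from Theorem 1.

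For statement 2, suppose that the plants with finite innovation order have positive measure for some $n\ge2$ and $n_y$. We show that $p$ is white. For some $N$, the plants with innovation order at most $N$ have positive measure. The Hankel minors are analytic on the connected set of stable plants, by Lemma 1. So the bound $N$ holds for all stable plants of this size.

Use (11) with one output, $j=1$, and a single arbitrary $g\in\mathcal H_1$. This plant needs only two states, $x'$ and $x''_{t+1}=g(p_t)w''_t$. Pad it with unused states and independent white outputs. The polynomials $R+g^2$ include an open set of quadratic polynomials. The limit and continuation arguments of Lemma 3 therefore apply, with $W=\theta-T$ and $A=1$. Writing $\mathbf 1$ for the series equal to $1$ on every level, we obtain
$$
\operatorname{rank}\big((\theta-T)^{-1}\mathbf 1\big)\le N\quad\text{over }\mathbb R(\theta).
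$$
This has two consequences.

- **(a)** All coefficients of $(\theta-T)^{-1}\mathbf 1$ together have finitely many poles. Indeed, on positive levels they are polynomials in the entries of one finite realization over $\mathbb R(\theta)$.
- **(b)** The series $T\mathbf 1$ has finite rank. It is the coefficientwise limit of $\theta^2(\theta-T)^{-1}\mathbf 1-\theta\mathbf 1$ as $\theta\to\infty$.

*The autocovariance has finite support.* The Wick products ${:}p_J{:}$ of distinct samples, $J\subseteq\{0,\dots,k-1\}$, form a basis of $\mathcal H_k$. Those of different degrees $|J|$ are orthogonal [16], and
$$
D\,{:}p_J{:}=\sum_{i\in J}r_{i+1}\,{:}p_{J\setminus\{i\}}{:}\,.
$$
So $D$ lowers the Wick degree by one and $D^*$ raises it by one. By (18), $T^j1$ has degree at most $j$. For $|J|=j$,
$$
\langle T^j1,{:}p_J{:}\rangle=j!\prod_{i\in J}r_{i+1}.
$$
If $\nu$ of the numbers $r_1,\dots,r_k$ are nonzero, then $1,T1,\dots,T^\nu1$ are linearly independent in $\mathcal H_k$. Since $T$ is symmetric, $(\theta-T)^{-1}1$ then has at least $\nu+1$ poles on that level. By (a), there is a $q$ with $r_j=0$ for all $j>q$.

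*The process is autoregressive.* Level $k$ of $T\mathbf 1$ is the linear regression $\sum_{i<k}c_i^{(k)}p_i$ of $p_{-1}$ on $p_0,\dots,p_{k-1}$. For fixed $i$, the number $c_i^{(k)}$ is the coefficient of the word $1^i\,2\,1^{k-1-i}$. By (b) and (6), it satisfies a linear recurrence in $k$ with constant coefficients. For large $k$, so does the residual variance
$$
\sigma_k^2=r_0-\sum_{i<q}r_{i+1}c_i^{(k)} .
$$
Also, $\sigma_k^2=\Delta_{k+1}/\Delta_k$, where $\Delta_k=\det(r_{i-j})_{0\le i,j<k}>0$. These banded Toeplitz determinants satisfy a linear recurrence with constant coefficients as well [17, Ch. 2].

The nonzero characteristic roots of the two recurrences generate a finitely generated multiplicative group. Choose an integer $b\ge1$ such that their $b$-th powers generate a torsion-free group $\Lambda\cong\mathbb Z^s$. As functions of large $j$, finite sums $\sum_{\mu\in\Lambda}P_\mu(j)\mu^j$ with polynomial $P_\mu$ form a Laurent polynomial ring over $\mathbb C[j]$. In this ring,
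$$
\Delta_{b(j+1)}=\chi(j)\,\Delta_{bj},\qquad\chi(j)=\prod_{i=0}^{b-1}\sigma^2_{bj+i}.
$$
The two nonzero elements $\Delta_{b(j+1)}$ and $\Delta_{bj}$ involve the same set of $\mu$. Compare the largest and smallest $\mu$ in a lexicographic order on $\Lambda$. It follows that $\chi$ involves only $\mu=1$, so it is a polynomial in $j$. It is bounded, and hence constant.

Since $\sigma_k^2$ is positive and nonincreasing, it is eventually constant. The regression of $p_{-1}$ on the whole future therefore uses finitely many samples. Thus $p$ is autoregressive, and $1/\Phi$ is a trigonometric polynomial. So is $\Phi$, because the autocovariance has finite support. Two real trigonometric polynomials with product one are constant. Hence $p$ is white. ∎

When the innovation order is infinite, the ranks of the finite Hankel matrices of $h$ are unbounded. Moreover, for each $N$, the square-summable series of rank at most $N$ form a closed set that does not contain $h$. By Lemma 1, their prediction error variance stays a positive distance above the optimum. In case 2 of Theorem 3, this happens for almost every plant, however weak the correlation of the scheduling signal is.

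## V. Conclusion

For stable plants with a constant output equation, and under (A1) and (A2), the cost in states of static, affine dependence is governed by the scheduling process. It is bounded by a fixed multiple of the plant order exactly when the scheduling algebra is finite dimensional. It vanishes for all plants exactly under the projected Markov property. Within the scalar Gaussian class of Theorem 3, white scheduling is necessary even for finite innovation order to be typical among plants with at least two states.

For general scheduling, we have not decided whether finite innovation order for every plant already implies a linear bound. Scheduling-dependent output equations are also not covered.

## Appendix: The Optimal Static Predictor

We prove Lemma 1 by the duality between filtering and time-reversed linear-quadratic control, which is used for Markov jump systems in [18].

Fix $c\in\mathbb R^{n_y}$ and a finitely supported $\mathbb R^{n_y}$-valued series $f$ with $f_0=0$. Put
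$$
\lambda=(I-\mathbf A)^{-1}(C^\top c-C^\top f),
$$
and evaluate level $k$ at $p_{-k},\dots,p_{-1}$. Then $\lambda_0=C^\top c$ and $\lambda_k=A(p_{-k})^\top\lambda_{k-1}-C^\top f_k$. Repeated substitution of (1), justified by stability, gives
$$
c^\top y_0-\sum_{k\ge1}f_k^\top y_{-k}
=c^\top v_0+\sum_{k\ge1}\big((\mathbf G\lambda)_k^\top w_{-k}-f_k^\top v_{-k}\big).
$$
The noise is white and independent of $p$. The variance of this error is therefore
$$
c^\top Rc+\left\langle\begin{bmatrix}\mathbf G\lambda\\-f\end{bmatrix},\,\Sigma\begin{bmatrix}\mathbf G\lambda\\-f\end{bmatrix}\right\rangle. \tag{19}
$$

For $c=0$, expression (19) lies between two positive multiples of $\|f\|^2$. Hence $\Xi$ is bounded and boundedly invertible, and the closed span of the regressors consists exactly of the sums with square-summable $f$. The quadratic and linear parts of (19) in $f$ are $\langle f,\Xi f\rangle$ and $-2\langle f,\gamma c\rangle$. Their coefficients are analytic in the plant parameters, because $(I-\mathbf A)^{-1}$ is. The unique minimizer is $f=\Xi^{-1}\gamma c$. This proves (i).

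Minimizing (19) is a control problem with dynamics $\lambda^+=\mathbf A\lambda-C^\top f^+$, in which each step raises the level by one. Its stage cost is
$$
\langle\mathbf G\lambda,Q\mathbf G\lambda\rangle-2\langle f^+,S^\top\mathbf G\lambda\rangle+\langle f^+,Rf^+\rangle .
$$
Add a terminal cost $\langle\lambda^+,\mathbf P\lambda^+\rangle$ with $\mathbf P\succeq0$ and complete the square. The minimizer is $f^+=\Omega^{-1}\mathbf N\lambda$, and the minimum is the quadratic form of (3). So the iterates of (3) are the finite-horizon value operators.

For a fixed initial state on any level, these values increase with the horizon. They are bounded by the cost of $f=0$, which is finite by stability. Since $\Sigma\succ0$, the finite-horizon minimizers are bounded in $\mathcal F^{n_y}$. Each level is finite dimensional, so a subsequence converges on every level. The infinite-horizon cost of its limit is at most the limit of the finite-horizon values. Hence these values converge to the infinite-horizon value. The principle of optimality, applied for every $c$, gives (4). This proves (ii). ∎
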